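# Mismatched Bayesian Inference with Nonlinear Generative Models: Exact Cross Entropy and the Limits of Replica Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bereyhi, Loureiro, Krzakala, Müller and Schulz-Baldes predicted the asymptotic cross entropy of Bayesian inference from a noisy Gaussian random field. Their replica calculation treats uniform binary labels and assumes replica symmetry (RS). We prove an exact single-letter formula that needs no ansatz. It holds for a general covariance function, every load, all true and postulated noise variances, and all finitely supported true and postulated priors.

For binary labels, we show that the order parameter at each overlap is unique, and we characterize it. This gives a necessary and sufficient test for the RS solution. The matched estimator passes the test, and every field fails it when the postulated noise variance is small. We also find the exact load at which a strictly nonlinear model stops being informative. At every finite order, this load exceeds Shannon's limit, by a gap whose exponent we compute. This disproves the all-or-nothing conjecture of those authors in its stated form.

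**Index Terms.** Nonlinear generative models, mismatched inference, Gaussian random fields, replica symmetry breaking, secure learning.

## I. Introduction

Gaussian random fields extend the random linear model to interactions of any order. Sourlas used high-order interactions for channel coding [3], and Fyodorov used such fields for encryption [4]. Bereyhi et al. [1] studied them as generative models. Their main result, [1, Proposition 1], is a formula for the free energy of a Bayesian estimator that may postulate a wrong noise variance. From it they inferred an all-or-nothing transition and a secure coding scheme; see also [2].

That formula rests on the replica method and on the RS ansatz, which its authors note may fail under mismatch. Two questions remain: what is the free energy in general, and when is the RS solution correct? This work answers both.

### A. Contributions and Tools

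- Proposition 1 determines the asymptotic cross entropy when both the noise variance and the prior are mismatched.
- Proposition 2 shows that, for binary labels, the order parameter at each overlap is unique and is characterized by a first-order condition. Corollaries 1–3 give the exact test for the RS solution, its failure at low temperature, and its validity in the matched case.
- Propositions 3 and 4 give the exact thresholds of strictly nonlinear models and the exact leakage of the secure coding scheme.

We use Guerra's interpolation [16], the Aizenman–Sims–Starr scheme [17] and Panchenko's theory of overlap arrays [14]. Two properties of the quadratic loss drive the proofs. First, its contribution to the free energy is concave in the overlap distribution, which makes the interpolation and cavity bounds agree. This concavity blocks the usual convexity proof of uniqueness. Second, the same contribution is convex in the reciprocal of the integrated distribution function, which restores uniqueness.

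### B. Notation

We write $\langle\mathbf x;\mathbf x'\rangle=\mathbf x^{\mathsf T}\mathbf x'/K$ for vectors in $\mathbb R^K$. Brackets without a semicolon are Gibbs averages. Logarithms are natural, and $Z,Z'$ are independent standard Gaussian variables. All measures are probability measures, and $\mu(t)$ denotes the distribution function of $\mu$. The *joint type* of two vectors is the empirical law of their pairs of entries. Positive constants $c,C$ do not depend on the dimension.

## II. Statement of the Problem

The entries of $\mathbf s\in\mathbb R^K$ are i.i.d. with law $p_S$. We observe
$$\mathbf y=\mathcal V(\mathbf s)+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N),\tag{1}$$
where $\mathbf s,\mathcal V,\mathbf w$ are independent, $\mathcal V$ is known, $\sigma>0$, and $K/N\to R\in(0,\infty)$.

**Definition 1 (Gaussian random field).** The coordinates of $\mathcal V$ are independent centered Gaussian fields with
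$$\mathbb E\,\mathcal V_n(\mathbf u)\mathcal V_n(\mathbf u')=\Phi(\langle\mathbf u;\mathbf u'\rangle),\qquad \Phi(t)=\sum_{j\ge1}c_jt^j,\quad c_j\ge0 .$$

We assume that $\Phi\not\equiv0$ and that its radius of convergence exceeds one.

### A. Bayesian Inference

The estimator postulates an i.i.d. prior $q_S$ and a noise variance $\hat\sigma^2=1/\beta>0$. The supports $\mathbb A$ of $p_S$ and $\mathbb B$ of $q_S$ are finite subsets of $[-1,1]$. The postulated posterior is normalized by
$$\mathcal Z=\sum_{\mathbf u\in\mathbb B^K}q_S(\mathbf u)\,e^{-\beta\|\mathbf y-\mathcal V(\mathbf u)\|^2/2},\tag{2}$$
and the normalized cross entropy is
$$\Delta_N=\tfrac12\log2\pi\hat\sigma^2-\tfrac1N\mathbb E\log\mathcal Z.\tag{3}$$
By *binary labels* we mean that $p_S=q_S$ is uniform on $\{\pm1\}$. The free energy of [1] is then $\mathcal F(\beta)=-\lim(\beta N)^{-1}\mathbb E\log(2^K\mathcal Z)$.

### B. The Replica Symmetric Prediction

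For binary labels, put $\bar D(t)=\hat\sigma^2+\Phi(1)-\Phi(t)$ and $\xi(t)=\sigma^2+\Phi(1)-2\Phi(m)+\Phi(t)$. Let
$$L=\frac{\Phi'(Q)\,\xi(Q)}{R\,\bar D(Q)^2},\qquad E=\frac{\Phi'(m)}{R\,\bar D(Q)},\qquad \eta=E+\sqrt L\,Z .\tag{4}$$
The prediction of [1] expresses $\beta\mathcal F(\beta)$ through the function
$$F_\beta(Q,m)=-R\,\mathbb E\log2\cosh\eta+R\Big[mE+\frac{(1-Q)L}2\Big]+\frac12\Big[\frac{\xi(Q)}{\bar D(Q)}+\log\beta\bar D(Q)\Big]\tag{5}$$
and the fixed-point equations
$$m=\mathbb E\tanh\eta,\qquad Q=\mathbb E\tanh^2\eta .\tag{6}$$

### C. Some Earlier Studies

For linear and generalized linear models with a matched estimator, the RS formula is proved in [5], [6]. Mismatch is treated under log-concavity assumptions in [7], [8]. For mismatched rank-one matrix estimation, a max–min formula of Parisi type is proved in [9]. For nonlinear fields, Fyodorov [4] gives a replica calculation with symmetry breaking on the sphere.

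The closest rigorous results appeared in 2026. The free energy of the Ising perceptron is found in [10], and that of orthogonally invariant Ising spin glasses in [11]. Chen and Mourrat [12] review the perceptron results and explain why convexity of one of two one-body functionals leads to a variational formula. Lemma 1 below is an instance of that principle, with the convexity supplied by the observations. Camilli et al. [8, Theorem 2.1] prove upper bounds for linear patterns, bounded Lipschitz losses and arbitrary priors on a sphere. Their second bound has the form of our Lemma 4 and also uses a Poisson interpolation. Non-convex Gaussian Hamiltonians are solved in [13] by fixing the type of the configuration. Our treatment of types follows [15].

These results do not give the limit of (3). Its Hamiltonian is not Gaussian and contains a planted signal. It is a linear least-squares loss only in the tensor features $\mathbf u^{\otimes j}$, whose entries are strongly dependent.

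## III. Exact Solution of the Corresponding Spin Glass

### A. The Variational Problem

For a law $\nu$ of a pair $(S,U)\in\mathbb A\times\mathbb B$, set
$$m=\mathbb E\,SU,\quad r=\mathbb E\,U^2,\quad a=\mathbb E\big[\mathbb E[U|S]^2\big],\quad \xi(t)=\sigma^2+\Phi(\mathbb ES^2)-2\Phi(m)+\Phi(t).\tag{7}$$
Since $m^2\le a\,\mathbb ES^2$, we have $2|m|^j\le a^j+(\mathbb ES^2)^j$ for all $j$. Hence $\xi(a)\ge\sigma^2$.

The order parameter is a measure $\mu$ on $[a,r]$. For $t\in[0,r]$, define
$$D_\mu(t)=\hat\sigma^2+\int_t^r\mu(v)\Phi'(v)\,\mathrm dv,\qquad G(\mu)=-\frac12\Big[\frac{\xi(0)}{D_\mu(0)}+\int_0^r\frac{\Phi'}{D_\mu}\Big],\tag{8}$$
$$W_\mu(t)=\frac{\xi(0)}{D_\mu(0)^2}+\int_0^t\frac{\Phi'}{D_\mu^2},\qquad L_\mu(t)=\frac{\Phi'(t)W_\mu(t)}R .\tag{9}$$
The functional $G$ has the Crisanti–Sommers form [23], as does the determinant term in [4]. Because $D_\mu$ is constant below the support of $\mu$, the base point $0$ in $G$ and $W_\mu$ may be replaced by any point up to $\min\operatorname{supp}\mu$. In particular, $L_\mu$ is nonnegative and strictly increasing on $[a,r]$. Let $\zeta_\mu$ be the image of $\mu$ under $L_\mu$.

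For a measure $\zeta$ on $[0,T]$ and $\mathbf e\in\mathbb R^{\mathbb B}$, let $\psi(\zeta,\mathbf e)=\varphi(0,0)$, where $\varphi$ solves the Parisi equation
$$\partial_h\varphi+\tfrac12\big[\partial_y^2\varphi+\zeta(h)(\partial_y\varphi)^2\big]=0,\qquad \varphi(T,y)=\log\sum_{b\in\mathbb B}q_S(b)e^{by-b^2T/2+e_b}.\tag{10}$$
For finitely supported $\zeta$ this is a finite Gaussian recursion, and it extends to all $\zeta$ by continuity. Increasing $T$ does not change it. Finally, put
$$\Lambda_\nu(\zeta)=\sum_{x\in\mathbb A}\nu(x)\inf_{\mathbf e}\Big[\psi(\zeta,\mathbf e)-\sum_b\nu(b|x)e_b\Big],\tag{11}$$
$$\mathcal P_\nu(\mu)=R\,\Lambda_\nu(\zeta_\mu)+\frac R2\int tL_\mu(t)\,\mathrm d\mu(t)+G(\mu),\qquad P(\nu)=\min_\mu\mathcal P_\nu(\mu).\tag{12}$$
In (11), $\nu(x)$ and $\nu(b|x)$ are marginal and conditional probabilities.

### B. Main Results

**Proposition 1 (Exact solution).** *For all $\Phi,R,\sigma,\hat\sigma,p_S,q_S$ as in Section II,*
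$$\Delta:=\lim_{N\to\infty}\Delta_N=\frac12\log2\pi\hat\sigma^2-\max_\nu\,\min_\mu\,\mathcal P_\nu(\mu),\tag{13}$$
*where $\nu$ ranges over the laws with first marginal $p_S$. If $\mathbf u$ is drawn from the postulated posterior, the distance from the joint type of $(\mathbf s,\mathbf u)$ to the set of maximizers tends to zero in probability.*

*Proof.* See Appendix A. ∎

From here to Section V, the labels are binary. Flipping the signs of input coordinates preserves the law of the field, so we may take $\mathbf s=(1,\dots,1)$ and apply Proposition 1 with $p_S=\delta_1$. Then $\nu$ is described by $m\in[-1,1]$, with $r=1$ and $a=m^2$. Let $\varphi_\zeta$ solve the equation in (10) with $\varphi_\zeta(h,y)=\log\cosh y-h/2$ for $h\ge T$. We obtain
$$\Lambda_m(\zeta)=\inf_{E\in\mathbb R}\,[\varphi_\zeta(0,E)-Em],\qquad \beta\mathcal F(\beta)=-R\log2-\max_mP(m).\tag{14}$$

Fix $|m|<1$ and $\mu$, and write $\varphi=\varphi_{\zeta_\mu}$. Let $E_\mu$ be the solution of $\partial_y\varphi(0,E_\mu)=m$. With a Brownian motion $B$, define
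$$\mathrm dY_h=\zeta_\mu(h)M_h\,\mathrm dh+\mathrm dB_h,\qquad Y_0=E_\mu,\qquad M_h=\partial_y\varphi(h,Y_h).\tag{15}$$
The function $\gamma_\mu(h)=\mathbb EM_h^2$ is an increasing bijection from $[0,\infty)$ to $[m^2,1)$. Set
$$\Gamma_\mu(t)=\int_{m^2}^t\big[\gamma_\mu^{-1}(v)-L_\mu(v)\big]\mathrm dv,\qquad t\in[m^2,1].\tag{16}$$

**Proposition 2 (Order parameter).**

1. *For $|m|<1$, the functional $\mathcal P_m$ has a unique minimizer $\mu_m$. A measure $\mu$ equals $\mu_m$ if and only if*
$$\operatorname{supp}\mu\subseteq\operatorname{argmin}\Gamma_\mu .\tag{17}$$
*In that case, $\gamma_\mu(L_\mu(t))=t$ on $\operatorname{supp}\mu$.*
2. *The function $P$ is differentiable on $(-1,1)$, and $P(-m)\le P(m)$ for $m\ge0$. Every maximizer $m$ lies in $(-1,1)$ and satisfies*
$$E_{\mu_m}=\frac{\Phi'(m)}{R\,D_{\mu_m}(0)} .\tag{18}$$

*Proof.* See Appendix B. ∎

Condition (17) certifies a candidate solution with any number of steps of symmetry breaking. We now apply it to point masses.

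### C. Validity of the RS Solution

Let $(Q,m)$ solve (6), so that $m^2\le Q<1$. For $\mu=\delta_Q$ we have $\zeta_\mu=\delta_L$ and $E_\mu=E$. The process $Y$ is a Brownian motion until time $L$, when it has the law of $\eta$. Afterwards it is a Brownian motion reweighted by $\cosh$. Writing $\gamma=\gamma_{\delta_Q}$, we get, for $t\ge Q$ and $v\ge0$,
$$L_{\delta_Q}(t)=\frac{\Phi'(t)}R\Big[\frac{\xi(Q)}{\bar D(Q)^2}-\frac1{\bar D(Q)}+\frac1{\bar D(t)}\Big],\tag{19}$$
$$\gamma(L+v)=1-e^{-v/2}\,\mathbb E\big[\operatorname{sech}\eta\,\operatorname{sech}(\eta+\sqrt vZ')\big].\tag{20}$$

**Corollary 1 (Exact RS test).** *Every solution of (6) satisfies $-R\log2-P(m)\ge F_\beta(Q,m)$. Equality holds if and only if*
$$\int_Q^t\big[\gamma^{-1}(v)-L_{\delta_Q}(v)\big]\mathrm dv\ge0\qquad\text{for all }t\in[Q,1].\tag{21}$$
*At a maximizer $m^\star$ of $P$, we have $\mu_{m^\star}=\delta_Q$ if and only if $(Q,m^\star)$ satisfies (6) and (21). In that case $\beta\mathcal F(\beta)=F_\beta(Q,m^\star)$.*

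*Proof.* Substitution gives $\mathcal P_m(\delta_Q)=-F_\beta(Q,m)-R\log2$, and hence the inequality. Condition (17) implies (21).

Conversely, assume (21). Both $\gamma$ and $L_{\delta_Q}$ are continuously differentiable, and $\gamma(L)=Q$. Letting $t\downarrow Q$ gives the de Almeida–Thouless condition
$$L_{\delta_Q}'(Q)\,\gamma'(L)=L_{\delta_Q}'(Q)\,\mathbb E\operatorname{sech}^4\eta\le1 .\tag{22}$$
On $[0,L]$, $\gamma'$ is the second moment of a martingale by (B2), so $\gamma$ is convex there. On $[m^2,Q]$, $L_{\delta_Q}$ is a positive multiple of the convex function $\Phi'\xi$. Thus $\gamma\circ L_{\delta_Q}$ is convex on $[m^2,Q]$, and (22) gives $\gamma(L_{\delta_Q}(t))\ge t$ there. So $\Gamma_{\delta_Q}$ is nonincreasing on $[m^2,Q]$, and (17) holds.

Finally, if $\mu_{m^\star}=\delta_Q$, then (18) and $\gamma(L)=Q$ give (6). ∎

**Corollary 2 (Symmetry breaking).** *For all $\Phi,R,\sigma$ there is a $\beta_0$ such that, for $\beta>\beta_0$, no solution of (6) satisfies (21). Hence $\mu_{m^\star}$ is not a point mass at any maximizer $m^\star$.*

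*Proof.* Suppose that (6) and (21) hold, and put $g=\beta\bar D(Q)\ge1$. By (B3) and (19),
$$\int_Q^1(\gamma^{-1}-L)=\int_L^\infty(1-\gamma)\le2\log2,\qquad \int_Q^1(L_{\delta_Q}-L)\ge\frac{\log g-1+1/g}R .$$
So (21) at $t=1$ bounds $g$ in terms of $R$.

Along any such sequence with $\beta\to\infty$, it follows that $\bar D(Q)\asymp1/\beta$ and $Q\to1$. Since $\xi(Q)\ge\sigma^2$, we have $L\asymp\beta^2$ and $E=O(\beta)$. The density of $\eta$ is therefore at least $c/\beta$ on $[-1,1]$. On the other hand, $L'_{\delta_Q}(Q)\ge\Phi'(Q)^2/(R\bar D(Q)^2)\ge c\beta^2$. This contradicts (22). ∎

### D. Optimal Bayesian Inference

The matched formula follows as a special case. We record it for use in the next two sections; for linear fields it is known [5], [6]. Define
$$\gamma_0(h)=\mathbb E\tanh^2(h+\sqrt hZ),\quad J(t)=\frac12\int_0^t\gamma_0^{-1},\quad A(t)=\frac12\log\Big(1+\frac{\Phi(1)-\Phi(t)}{\sigma^2}\Big).$$
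The standard identities for the binary-input Gaussian channel give $\gamma_0(h)=\mathbb E\tanh(h+\sqrt hZ)\le h$ and
$$\psi_0(h):=\mathbb E\log\cosh(h+\sqrt hZ)-\frac h2=\frac12\int_0^h\gamma_0=\max_{t\in[0,1]}\Big[\frac{ht}2-J(t)\Big].\tag{23}$$
Thus $J(t)\ge t^2/4$, $J(1)=\log2$ and $J'(1-)=\infty$. The function $A$ is strictly concave and strictly decreasing on $[0,1]$.

**Corollary 3 (Information rate).** *The information rate is*
$$\mathcal I(\sigma):=\lim\frac1NI(\mathbf s;\mathbf y|\mathcal V)=\min_{t\in[0,1]}\,[A(t)+RJ(t)].\tag{24}$$

*Proof.* Take $\hat\sigma=\sigma$, so that $\mathcal I=-\frac12-\max P$. For $m\in[0,1]$, use $\mu=\delta_m$ and $E=L=-2A'(m)/R$ as trial values. By (23) and the concavity of $A$,
$$\begin{aligned}-\tfrac12-P(m)&\ge A(m)+\tfrac12RLm-R\psi_0(L)\\&=\min_t\,[A(m)+A'(m)(t-m)+RJ(t)]\ \ge\ \min_t\,[A(t)+RJ(t)].\end{aligned}\tag{25}$$
Negative $m$ are covered by Proposition 2.

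Now let $m$ minimize $A+RJ$. Then $m<1$ and $A'(m)+RJ'(m)=0$. The latter also holds if $m=0$, since $A'(0)\le0=J'(0)$. Hence $\gamma_0(L)=m$, and $(m,m)$ solves (6). Here (20) gives $\gamma=\gamma_0$ on $[L,\infty)$, and (19) equals $-2A'/R$. The integral in (21) is therefore $2/R$ times the increment of $A+RJ$ from $m$ to $t$, which is nonnegative. By Corollary 1, equality holds throughout (25) at this $m$. ∎

## IV. Thresholds of Strictly Nonlinear Models

Assume $\Phi(1)=1$ and $\Phi'(0)=0$. Write $\mathcal C=\frac12\log(1+\sigma^{-2})$ and $R^\star=\mathcal C/\log2$. Conjecture 1 of [1] asserts that $\mathcal I=\min\{R\log2,\mathcal C\}$ when $\Phi(t)=t^\lambda$ and $\lambda$ is large enough. For fixed $\sigma$, define
$$\Psi_{\hat\sigma}(t)=-\frac12\log\Big(1-\frac{\Phi(t)}{1+\hat\sigma^2}\Big)+\frac{(\sigma^2-\hat\sigma^2)\Phi(t)}{2(1+\hat\sigma^2)^2},\qquad R_{\hat\sigma}=\sup_{0<t\le1}\frac{\Psi_{\hat\sigma}(t)}{J(t)}.\tag{26}$$
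The supremum is finite because $\Phi(t)\le t^2\le4J(t)$.

**Proposition 3 (Thresholds).**

1. *$\mathcal I=\mathcal C$ if and only if $R\ge R_\sigma$. Moreover, $\mathcal I<R\log2$ for every $R$, and $R_\sigma>R^\star$.*
2. *If $R>R_\sigma$, then $m=0$ maximizes $P$ for every $\hat\sigma$, and*
$$\Delta\ge\frac12\log2\pi(1+\hat\sigma^2)+\frac{1+\sigma^2}{2(1+\hat\sigma^2)} .$$
*The right side is the RS value at $Q=m=0$. Equality holds if and only if $R\ge R_{\hat\sigma}$.*
3. *For $\Phi(t)=t^\lambda$,*
$$\lim_{\lambda\to\infty}\frac1\lambda\log(R_\sigma-R^\star)=-\frac1{2\sigma^2R^\star}.$$

*Proof.* 1) The first claim follows from (24), since $A=\mathcal C-\Psi_\sigma$. Put
$$\varepsilon(h)=\log2-\frac h2+\psi_0(h)=\mathbb E\log\big(1+e^{-2(h+\sqrt hZ)}\big)>0 .$$
The last inequality of (25) at $m=1$ gives
$$\mathcal I\le R\Big[\log2-\varepsilon\Big(\frac{\Phi'(1)}{R\sigma^2}\Big)\Big].\tag{27}$$
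This proves the second claim. Taking $R=R_\sigma$ proves the third.

2) Consider first the matched model. For $m>0$, the first minimum in (25) exceeds $\mathcal C$. This follows from strict concavity when $t\ne m$, and from $R>R_\sigma$ when $t=m$. So $m=0$ is the only maximizer, and Proposition 1 gives $\mathbb E\langle\mathbf s;\mathbf s'\rangle^2\to0$ for a sample $\mathbf s'$ from the true posterior.

Let $\mathbf u\in\{\pm1\}^K$ be any randomized estimator, and put $\boldsymbol\Sigma=\mathbb E[\mathbf s\mathbf s^{\mathsf T}|\mathbf y,\mathcal V]$. Then
$$\mathbb E\langle\mathbf s;\mathbf u\rangle^2\le K^{-1}\mathbb E\|\boldsymbol\Sigma\|_F\le\big(\mathbb E\langle\mathbf s;\mathbf s'\rangle^2\big)^{1/2}\to0 .$$
Applying this to a sample from the postulated posterior shows, by Proposition 1, that $m=0$ is a maximizer for every $\hat\sigma$. At $Q=m=0$ we have $\gamma=\gamma_0$ and $RL_{\delta_0}=2\Psi_{\hat\sigma}'$. So (21) reads $RJ\ge\Psi_{\hat\sigma}$, and Corollary 1 applies.

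3) The function $\varepsilon$ decreases. Also $\Pr\{Z<-\sqrt h\}\log2\le\varepsilon(h)\le e^{-h/2}$, where the upper bound uses $\log(1+x)\le\sqrt x$. Hence $\varepsilon(h)=e^{-h/2+o(h)}$. At $R=R_\sigma$, (27) gives
$$R_\sigma-R^\star\ge R^\star\,\varepsilon\big(\lambda/(R^\star\sigma^2)\big).$$

For the upper bound, fix $\delta\in(0,1/2)$. Put $h=(1-2\delta)\lambda/(R^\star\sigma^2)$ and $R=\mathcal C/(\log2-\varepsilon(h))$. There is a $\delta'\in(0,1)$ such that, for large $\lambda$, we have $2\Psi_\sigma'(t)\ge(1-\delta)\lambda/\sigma^2\ge Rh$ whenever $t^\lambda\ge1-\delta'$. For these $t$, (23) and $\Psi_\sigma(1)=\mathcal C$ give
$$RJ(t)\ge\mathcal C-\tfrac12Rh(1-t)\ge\Psi_\sigma(t).$$
For the remaining $t$, convexity gives $\Psi_\sigma(t)\le\mathcal Ct^\lambda\le(1-\delta')\mathcal C$. Choose $t_0<1$ with $J(t_0)\ge(1-\delta')\log2$. If $t\ge t_0$, then $\Psi_\sigma(t)\le R^\star J(t)$. If $t<t_0$, the same holds for large $\lambda$, because $\mathcal Ct^\lambda\le R^\star t^2/4$. Thus $R_\sigma\le R=R^\star+O(\varepsilon(h))$. Now let $\delta\downarrow0$. ∎

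For $\hat\sigma\ge\sigma$ we have $\Psi_{\hat\sigma}\le\Psi_\sigma$. For $\hat\sigma<\sigma$, convexity gives $\Psi_{\hat\sigma}\ge\frac{1+\sigma^2}{1+\hat\sigma^2}\Psi_\sigma$, and so $R_{\hat\sigma}>R_\sigma$.

**Conclusion 1 (Strictly nonlinear models).** *The conjecture of [1] fails at every finite order, although the error in its threshold is exponentially small in the order. Above the true threshold, overestimating the noise preserves replica symmetry. Any underestimate breaks it on the nonempty interval $R_\sigma<R<R_{\hat\sigma}$.*

## V. Comments on Secure Learning

The scheme of [1], [2] pads the message $\mathbf s$ with independent uniform labels $\mathbf r$, permutes the result, and applies the field. The permutation does not affect the law of the field. Let $R$ now be the total load, $\rho\in(0,1)$ the limiting fraction of message labels, and $\sigma^2$ the noise variance of the eavesdropper.

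**Proposition 4 (Leakage).** *The leakage rate $\lim N^{-1}I(\mathbf s;\mathbf y|\mathcal V)$ equals*
$$\min_t\,[A(t)+RJ(t)]-\min_t\,\big[A(\rho+(1-\rho)t)+(1-\rho)RJ(t)\big],$$
*and it is strictly positive. For $\Phi(t)=t^\lambda$ and the padding $(1-\rho)R=R^\star$ used in [1], it tends to zero as $\lambda\to\infty$.*

*Proof.* The leakage is $I(\mathbf r,\mathbf s;\mathbf y|\mathcal V)-I(\mathbf r;\mathbf y|\mathbf s,\mathcal V)$. Mutual information depends only on the increments of the field. Given $\mathbf s$, the increments in $\mathbf r$ are those of a field with covariance function $\Phi(\rho+(1-\rho)t)-\Phi(\rho)$, up to an error that is negligible by (A2). Applying (24) twice gives the formula.

A minimizer of the first expression is less than one, and at that point the second expression is strictly smaller. This proves positivity.

For the last claim, the first minimum is at most $\mathcal C$. As $\lambda\to\infty$, $A(\rho+(1-\rho)t)\to\mathcal C$ uniformly away from $t=1$, while $R^\star J(t)\to\mathcal C$ as $t\uparrow1$. So the second minimum tends to $\mathcal C$. ∎

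## VI. Conclusions and Final Remarks

The cross entropy of a mismatched estimator is given by (13) at all parameters, and (21) decides when an RS fixed point is exact. The all-or-nothing transition at Shannon's limit and the vanishing leakage proposed in [1] hold in the limit of large order, but not at any fixed order.

Proposition 2 is proved only for binary labels. We have not treated the spherical prior of [4]. We describe a posterior sample but not the posterior mean, so the decoupling principle of [1] is not established here.

## Appendix A: Derivation of the Exact Solution

### A. Type Classes and Basic Estimates

Condition on $\mathbf s$. The residual $\mathbf X(\mathbf u)=\mathbf y-\mathcal V(\mathbf u)$ has i.i.d. centered Gaussian coordinates $X_n(\mathbf u)$. Let $\mathbb T$ be the set of $\mathbf u$ whose joint type with $\mathbf s$ is $\nu$, and let $\mathcal Z_{\mathbb T}$ be the corresponding part of (2). For $\mathbf u^i\in\mathbb T$, write $Q_{ij}=\langle\mathbf u^i;\mathbf u^j\rangle$. With $\bar u_k=\mathbb E_\nu[U|S=s_k]$,
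$$\mathbb EX_n(\mathbf u^1)X_n(\mathbf u^2)=\xi(Q_{12}),\qquad Q_{11}=r,\qquad Q_{12}-a=\langle\mathbf u^1-\bar{\mathbf u};\mathbf u^2-\bar{\mathbf u}\rangle .$$

Consider any sum of $e^{O(N)}$ terms $e^{-\beta\|\mathbf X(\mathbf u)\|^2/2}$ with positive weights independent of $\mathbf X$, where the $X_n$ are i.i.d. centered Gaussian fields of bounded variance. By Jensen's inequality, adding a coordinate $X$ lowers the logarithm of the sum by an amount in $[0,\frac\beta2\langle X^2\rangle]$. This amount has bounded moments. A union bound gives
$$\mathbb E\exp\big(c\max_{\mathbf u}\|\mathbf X(\mathbf u)\|^2\big)\le e^{CN}.\tag{A1}$$
If the covariance $\Sigma$ of the $X_n$ varies linearly, Gaussian interpolation shows that the expected logarithm has derivative
$$\tfrac12\mathbb E\big\langle\dot\Sigma_{11}(\beta^2\|\mathbf X(\mathbf u^1)\|^2-N\beta)-\beta^2\dot\Sigma_{12}\,\mathbf X(\mathbf u^1)^{\mathsf T}\mathbf X(\mathbf u^2)\big\rangle .$$
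By (A1), the sums for two covariances $\Sigma,\Sigma'$ therefore satisfy
$$|\mathbb E\log\mathcal Z_\Sigma-\mathbb E\log\mathcal Z_{\Sigma'}|\le CN\|\Sigma-\Sigma'\|_\infty .\tag{A2}$$

Next, write $\mathbf X$ as a linear function of standard Gaussian variables. Nonnegativity of relative entropy gives $\frac\beta2\langle\|\mathbf X\|^2\rangle\le-\log\mathcal Z_{\mathbb T}$. Also $\|\nabla\log\mathcal Z_{\mathbb T}\|^2\le\beta^2\xi(r)\langle\|\mathbf X\|^2\rangle$. So $\sqrt{-\log\mathcal Z_{\mathbb T}}$ is $C$-Lipschitz, with second moment $O(N)$. There are polynomially many types, so Gaussian concentration yields
$$\mathbb E\max_{\mathbb T}|\log\mathcal Z_{\mathbb T}-\mathbb E\log\mathcal Z_{\mathbb T}|=o(N).\tag{A3}$$

### B. Facts from Spin Glass Theory

**Fact 1 (Cascades [18], [14, Chs. 2 and 4]).** Let $0=x_0<x_1<\dots<x_d<x_{d+1}=1$, and let $(\omega_\alpha)_{\alpha\in\mathbb N^d}$ be the associated Ruelle cascade. For two samples, the depth $\alpha^1\wedge\alpha^2$ of the last common vertex equals $l$ with probability $x_{l+1}-x_l$.

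Attach independent Gaussian marks to the vertices. Let $V_d$ be a function of the marks on the path to $\alpha$. Set $V_{l-1}=x_l^{-1}\log\mathbb E_le^{x_lV_l}$, where $\mathbb E_l$ integrates the mark at depth $l$, and assume these are finite. Then:

- Given the root mark, $\log\sum_\alpha\omega_\alpha e^{V_d(\alpha)}-V_0$ is centered. It has an exponential moment bounded in terms of $(x_l)$ alone.
- If leaves are sampled with weights proportional to $\omega_\alpha e^{V_d(\alpha)}$, the averaged law of $(\alpha^i\wedge\alpha^j)_{i,j}$ is unchanged. Given this array, the marks on the sampled paths form a branching Markov chain with transition densities $e^{x_l(V_l-V_{l-1})}$.

For a measure with atoms $t_0<\dots<t_d$, "its cascade" is the one in which $x_{l+1}-x_l$ is the mass of $t_l$.

**Fact 2 (Perturbation [14, Sec. 3.2]).** Add to a random Hamiltonian on $\mathbb T$ an independent centered Gaussian field with covariance $K^{3/4}\sum_{p\ge1}4^{-p}\kappa_p^2Q_{12}^p$. This changes $\mathbb E\log\mathcal Z$ by $O(K^{3/4})$. Suppose that $\operatorname{Var}\log\mathcal Z=O(K)$, uniformly over $\kappa_p\in[0,3]$. Then, for every $p$ and every bounded function $f$ of the overlaps of $n$ replicas, the Ghirlanda–Guerra error
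$$\Big|\mathbb E\langle fQ_{1,n+1}^p\rangle-\tfrac1n\mathbb E\langle f\rangle\,\mathbb E\langle Q_{12}^p\rangle-\tfrac1n\sum_{j=2}^n\mathbb E\langle fQ_{1j}^p\rangle\Big|$$
tends to zero on average over i.i.d. uniform $\kappa_p\in[1,2]$. The proof in [14] uses the configuration space only through its constant self-overlap.

By Markov's inequality, we may then choose deterministic parameters $\kappa=\kappa(K)$ along which all errors for polynomial $f$ vanish, while one prescribed uniformly bounded function of $\kappa$ is at most its average plus $o(1)$.

**Fact 3 (Overlap arrays [14, Sec. 2.4]).** Consider a limit of overlap arrays in which these errors vanish, the diagonal is $r$, and $(Q_{ij}-a)$ is positive semidefinite. The law $\mu$ of $Q_{12}$ is supported on $[a,r]$. It determines the law of the array, continuously in the weak topology. If $\mu$ has finitely many atoms $t_l$, then $Q_{ij}=t_{\alpha^i\wedge\alpha^j}$ for $i\ne j$, with samples from its cascade.

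We also use the approximation argument of [14, Sec. 1.3]. Given the Gibbs measure, let $\mathbf z(\mathbf u)$ be a centered Gaussian field of fixed dimension and bounded variance. Let $f$ be a positive combination of exponentials of linear forms. Truncating $f$ and approximating the logarithm by a polynomial shows that $\mathbb E\log\langle f(\mathbf z)\rangle$ is a uniform limit of expectations of continuous functions of finitely many replica covariances. It is therefore continuous in the law of the covariance array.

The same holds for $f(\mathbf z)=e^{-\beta\|\mathbf z\|^2/2}$. It also holds for expected $f$-tilted averages of continuous functions of the overlaps and of the $\mathbf z(\mathbf u^i)$ with polynomial growth. Indeed, the numerators and denominators of these averages are bounded. The estimate $0\le-\log\langle f\rangle\le\frac\beta2\langle\|\mathbf z\|^2\rangle$ shows that the denominators are rarely small. Since $f$ decreases in $\|\mathbf z\|$, we have $\langle\|\mathbf z\|^pf\rangle\le\langle\|\mathbf z\|^p\rangle\langle f\rangle$, which gives uniform integrability.

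### C. The Contribution of the Observations

Define
$$\Theta_\nu(\zeta)=\max\Big\{\frac R2\,\mathbb E[\mathsf h\mathsf t]+G(\mu')\Big\},$$
where the maximum runs over measures $\mu'$ on $[a,r]$ and couplings $(\mathsf h,\mathsf t)$ of $\zeta$ and $\mu'$.

**Lemma 1.** *Let $\mu$ be a measure on $[a,r]$, and let $a'\in[0,a]$ satisfy $\xi(a')\ge0$. Put $\chi(h)=\max_{t\in[a',r]}[ht-\int_a^tL_\mu]$. For every $\mu'$ on $[a',r]$ and every coupling of $\zeta$ and $\mu'$,*
$$\frac R2\mathbb E[\mathsf h\mathsf t]+G(\mu')\le\frac R2\int tL_\mu\,\mathrm d\mu+G(\mu)+\frac R2\int\chi\,\mathrm d(\zeta-\zeta_\mu).$$
*If $\zeta=\zeta_\mu$, equality forces $\mu'=\mu$. In particular, $\mathcal P_\nu(\mu)=R\Lambda_\nu(\zeta_\mu)+\Theta_\nu(\zeta_\mu)$.*

*Proof.* Write $G$ with base point $a'$, and let $g(t)=\int_a^tL_\mu$. Insert the bound $1/D_{\mu'}\ge1/D_\mu-(D_{\mu'}-D_\mu)/D_\mu^2$ and exchange the integrals. This gives
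$$G(\mu')-G(\mu)\le\frac R2\int_{a'}^rL_\mu(t)\,[\mu'(t)-\mu(t)]\,\mathrm dt=-\frac R2\int g\,\mathrm d(\mu'-\mu).$$
Next, $\mathsf h\mathsf t-g(\mathsf t)\le\chi(\mathsf h)$. Since $L_\mu$ increases strictly on $[a',r]$, the maximum defining $\chi(L_\mu(t))$ is attained only at $t$. Hence $\int\chi\,\mathrm d\zeta_\mu=\int(tL_\mu-g)\,\mathrm d\mu$, and all claims follow. ∎

**Lemma 2.** *Consider systems whose types tend to $\nu$ and whose overlap arrays tend to the array of Fact 3 with law $\mu$. Add $n$ independent residual coordinates whose covariance functions tend uniformly to $\xi$. Then $\mathbb E\log\mathcal Z$ changes by $nG(\mu)+o(1)$, and the limiting array is unchanged.*

*Suppose also that $n\ge2$ and that the new system has $N'\to\infty$ exchangeable residual coordinates. Then, in the new system, for all $i,j$ including $i=j$,*
$$\mathbb E\Big\langle\Big(\frac{\beta^2}{N'}\mathbf X(\mathbf u^i)^{\mathsf T}\mathbf X(\mathbf u^j)-W_\mu(Q_{ij})\Big)^2\Big\rangle\to0,\tag{A4}$$
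*where $W_\mu$ is extended continuously to $[-1,1]$.*

*Proof.* We first compute on the cascade of a measure $\mu$ with atoms $t_0<\dots<t_d$. Put $t_{d+1}=r$, $D_l=D_\mu(t_l)$ and $v_l=\xi(t_l)-\xi(t_{l-1})$, so that $D_{l-1}=D_l+x_lv_l$.

A new coordinate is the endpoint $S_{d+1}$ of a Gaussian walk with $\operatorname{Var}S_0=\xi(t_0)$ and increments of variance $v_l$. The last increment is private to each replica and is integrated with exponent $x_{d+1}=1$. Starting from $V_{d+1}=-\beta S_{d+1}^2/2$, Gaussian integration gives
$$V_l=-\frac{S_l^2}{2D_l}-\sum_{j>l}\frac1{2x_j}\log\frac{D_{j-1}}{D_j},\qquad\text{so}\qquad\mathbb EV_0=G(\mu).$$
Under the tilted transition, $S_l$ has mean $S_{l-1}D_l/D_{l-1}$ and variance $v_lD_l/D_{l-1}$. So $S_l/D_l$ is a martingale ending at $\beta S_{d+1}$. Its increments have variance
$$\frac{v_l}{D_lD_{l-1}}=\int_{t_{l-1}}^{t_l}\frac{\Phi'}{D_\mu^2}.$$
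By Fact 1, the conditional mean of $\beta^2X(\mathbf u^i)X(\mathbf u^j)$ given the array is thus $W_\mu(Q_{ij})$. For $n$ coordinates, the functions $V_l$ add and the transitions factorize. The coordinates are therefore conditionally independent given the array.

The first two claims now follow from Facts 1 and 3 and the approximation argument. By exchangeability, the left side of (A4) equals
$$\mathbb E\Big\langle\prod_{k=N'-1}^{N'}\big[\beta^2X_k(\mathbf u^i)X_k(\mathbf u^j)-W_\mu(Q_{ij})\big]\Big\rangle+O(1/N').$$
On the cascade of a finitely supported $\mu'$, this expectation is at most $\|W_{\mu'}-W_\mu\|_\infty^2$. Letting $\mu'\to\mu$ proves (A4). ∎

### D. The Contribution of the Prior

Let $\zeta$ have atoms $h_0<\dots<h_d$. On its cascade, let $\mathbf z(\alpha)\in\mathbb R^K$ have i.i.d. centered Gaussian coordinates with covariance $h_{\alpha\wedge\alpha'}$. Set
$$\Lambda_{\nu,K}(\zeta)=\frac1K\mathbb E\log\sum_\alpha\omega_\alpha\sum_{\mathbf u\in\mathbb T}q_S(\mathbf u)e^{\mathbf z(\alpha)^{\mathsf T}\mathbf u-h_d\|\mathbf u\|^2/2}.$$
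Its derivative in $h_l$ is $-\frac12\mathbb E\langle Q_{12}\mathbf 1\{\alpha^1\wedge\alpha^2=l\}\rangle$. By Fact 1, it is $\frac12$-Lipschitz in $\zeta$ for the Wasserstein-1 distance, and we extend it by continuity. The same bound holds for $\psi$ and $\Lambda_\nu$.

The infimum in (11) is finite, concave and upper semicontinuous in $\nu(\cdot|x)$. It is therefore continuous on the simplex [24, Theorem 10.2]. Thus $\mathcal P_\nu(\mu)$ is jointly continuous, the minimum in (12) is attained, and $P$ is continuous.

**Lemma 3.** *We have $\Lambda_{\nu,K}\le\Lambda_\nu$. If $\nu$ is rational and has full support, then $\Lambda_{\nu,K}\to\Lambda_\nu$ along the $K$ for which $K\nu$ is integral, uniformly over $\zeta$ supported in a bounded interval.*

*Proof.* The recursion of Fact 1 is additive over independent blocks of coordinates. It therefore suffices to treat a single value of $S$. Write $f_K(p)$ for the resulting function of the type $p$ on $\mathbb B$. Inserting multipliers and dropping the constraint gives $f_K(p)\le\psi(\zeta,\mathbf e)-\mathbf e^{\mathsf T}p$, which is the first claim.

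Concatenation shows that $Kf_K(p)$ is superadditive in the count vector $Kp$. So $f=\lim f_K=\sup f_K$ exists, is bounded, and is concave on rational types. By Fact 1 and Gaussian concentration in the root mark, the logarithms for the polynomially many types deviate from their means by at most $o(K)$ in expected maximum. Summing over types gives
$$\psi(\zeta,\mathbf e)=\sup_p\,[f(p)+\mathbf e^{\mathsf T}p].$$
At an interior rational $p$, choose $-\mathbf e$ to be a supergradient of $f$. Then $f(p)=\psi(\zeta,\mathbf e)-\mathbf e^{\mathsf T}p$, which proves convergence. The Lipschitz bound makes it uniform. ∎

### E. The Upper Bound

**Lemma 4.** *If the types of $\mathbb T$ tend to $\nu$, then for every compactly supported $\zeta$ on $[0,\infty)$,*
$$\limsup N^{-1}\mathbb E\log\mathcal Z_{\mathbb T}\le R\Lambda_\nu(\zeta)+\Theta_\nu(\zeta).$$

*Proof.* By continuity, we may take $\zeta$ finitely supported. For $t\in[0,1]$, let $N_t$ be Poisson with mean $(1-t)N$. Give $(\alpha,\mathbf u)$ the weight
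$$\omega_\alpha q_S(\mathbf u)\exp\Big\{-\frac\beta2\sum_{n\le N_t}X_n(\mathbf u)^2+\sqrt t\,\mathbf z(\alpha)^{\mathsf T}\mathbf u-\frac t2h_d\|\mathbf u\|^2\Big\},$$
and add the perturbation of Fact 2. Let $\phi(t)$ be the expected logarithm of the total weight, divided by $N$ and averaged over $\kappa$. Then $\phi(0)=N^{-1}\mathbb E\log\mathcal Z_{\mathbb T}+o(1)$, and Lemma 3 gives $\phi(1)\le R\Lambda_\nu(\zeta)+o(1)$. With a fresh coordinate $X$,
$$-\phi'(t)=\mathbb E\log\big\langle e^{-\beta X(\mathbf u)^2/2}\big\rangle_t+\frac K{2N}\mathbb E\big\langle h_{\alpha^1\wedge\alpha^2}Q_{12}\big\rangle_t .\tag{A5}$$

We check the variance hypothesis of Fact 2. The cascade weights and non-root marks contribute $O(1)$ by Fact 1. The root mark and the perturbation contribute $O(K)$ by the Gaussian Poincaré inequality. The residual coordinates and their Poisson number contribute $O(N)$, by the Efron–Stein inequality and the bound on adding one coordinate.

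Fix $t$. The right side of (A5) is bounded uniformly in $\kappa$. Choose $\kappa(K)$ by Fact 2 so that it is at least its average minus $o(1)$. Along any subsequence, pass to a further one on which the arrays converge. By Facts 1 and 3, $(h_{\alpha^1\wedge\alpha^2},Q_{12})$ tends to a coupling of $\zeta$ with some $\mu'$ on $[a,r]$. By Lemma 2, the first term of (A5) tends to $G(\mu')$. Hence $\limsup(-\phi'(t))\le\Theta_\nu(\zeta)$. Integrating in $t$ with Fatou's lemma completes the proof. ∎

### F. The Lower Bound

**Lemma 5.** *Let $\nu$ be rational with full support, and let $K_0\nu$ be integral. For multiples $K$ of $K_0$, let $\mathbb T_K$ be a class of type $\nu$, with $N_K=\lfloor K/R\rfloor$ observations. Then*
$$\liminf_K N_K^{-1}\mathbb E\log\mathcal Z_{\mathbb T_K}\ge P(\nu)-o_{K_0}(1),$$
*where the error vanishes as $K_0\to\infty$.*

*Proof.* Let $\phi_K$ be the expected logarithm of the perturbed partition function, averaged over $\kappa$. By telescoping,
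$$\liminf\phi_K/N_K\ge(R/K_0)\liminf(\phi_{K+K_0}-\phi_K).$$

*Step 1: a common base system.* Restrict the larger system to $(\mathbf u,\mathbf v)\in\mathbb T_K\times\mathbb T_{K_0}$. Replace its perturbation by that of the smaller system. The two perturbation covariances differ by $O(K^{-1/4})$, so this costs $o(1)$.

Put $\epsilon=K_0/(K+K_0)$, and let $Q$ and $\tilde Q$ be the overlaps of the two blocks. The residual covariances of the two systems are
$$\begin{aligned}\xi\big((1-\epsilon)Q+\epsilon\tilde Q\big)&=\xi((1-\epsilon)Q)+\epsilon\,\tilde Q\,\Phi'(Q)+O(\epsilon^2),\\ \xi(Q)&=\xi((1-\epsilon)Q)+\epsilon\,Q\,\Phi'(Q)+O(\epsilon^2).\end{aligned}$$
For large $K$, $\xi((1-\epsilon)Q)$ is a power series in $Q-a$ with nonnegative coefficients, because $\xi(a)>0$. It is thus a covariance, and so are $\tilde Q\Phi'(Q)$ and $Q\Phi'(Q)$. By (A2), dropping the remainders costs $o(1)$.

We may therefore write both residuals as $\mathbf X+\sqrt\epsilon\,\mathbf X'$. Here $\mathbf X$ has covariance $\xi((1-\epsilon)Q)$, and the independent field $\mathbf X'$ has covariance $\tilde Q\Phi'(Q)$ or $Q\Phi'(Q)$. A *base system* is a perturbed system on $\mathbb T_K$ with residual $\mathbf X$.

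*Step 2: linearization.* With $N'$ coordinates, $\mathbf X'$ adds to the exponent the quantity $\Upsilon_0+\Upsilon_1-\frac12\beta\epsilon N'r\Phi'(r)$, where
$$\Upsilon_0=-\beta\sqrt\epsilon\,\mathbf X^{\mathsf T}\mathbf X',\qquad\Upsilon_1=-\tfrac12\beta\epsilon\big(\|\mathbf X'\|^2-N'r\Phi'(r)\big).$$
The constants for the two systems cancel up to $o(1)$.

Average over the base Gibbs measure, a uniform $\mathbf v$, and the disorder. By (A1) and the independence of $\mathbf X'$, both $\Upsilon_0$ and $\Upsilon_1$ have bounded exponential moments of every fixed order for large $K$. Moreover, $\Upsilon_1\to0$ in $L^2$. Since
$$\big|\log\langle e^{\Upsilon_0+\Upsilon_1}\rangle-\log\langle e^{\Upsilon_0}\rangle\big|\le\big\langle e^{\Upsilon_0}|e^{\Upsilon_1}-1|\big\rangle\,\big\langle e^{-\Upsilon_0}+e^{-\Upsilon_0-\Upsilon_1}\big\rangle,$$
Hölder's inequality lets us drop $\Upsilon_1$. All these estimates are uniform in $\kappa$, and the resulting lower bound on the increment is a uniformly bounded function of $\kappa$.

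*Step 3: the limit.* Apply Fact 2 to the base system with $N_K-2$ coordinates; its variance is bounded as in Lemma 4. Choose $\kappa(K)$ so that the bound from Step 2 is at most its average plus $o(1)$. Take a subsequence that attains the lower limit, on which $n=N_{K+K_0}-N_K$ is constant and the array converges, with overlap law $\mu$.

Apply Lemma 2 with $2$ and with $n+2$ added coordinates. The expected logarithms of the two resulting base systems differ by $nG(\mu)+o(1)$. By (A4), the conditional covariances of $\Upsilon_0$ tend, diagonals included, to
$$L_\mu(Q_{ij})\,(\mathbf v^i)^{\mathsf T}\mathbf v^j\qquad\text{and}\qquad K_0\,Q_{ij}L_\mu(Q_{ij}).$$
By (A1), we may restrict to the event $\max_{\mathbf u}\|\mathbf X\|^2\le CK$, on which these covariances are bounded. The approximation argument and Fact 1 then show that the two contributions of $\Upsilon_0$, the first including the sum over $\mathbf v$, tend to
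$$K_0\Big[\Lambda_{\nu,K_0}(\zeta_\mu)+\frac{rL_\mu(r)}2\Big]\qquad\text{and}\qquad\frac{K_0}2\Big[rL_\mu(r)-\int tL_\mu\,\mathrm d\mu\Big].$$
Subtracting gives
$$\liminf(\phi_{K+K_0}-\phi_K)\ge K_0\Lambda_{\nu,K_0}(\zeta_\mu)+\frac{K_0}2\int tL_\mu\,\mathrm d\mu+nG(\mu).$$
We have $|n-K_0/R|\le1$, and $G$ and $L_\mu$ are bounded uniformly in $\mu$. Lemma 3 completes the proof. ∎

### G. Proof of Proposition 1

Fix a sequence $\mathbf s$ whose empirical law tends to $p_S$, as happens almost surely. Let $\nu$ have first marginal $p_S$. Choose a rational $\nu'$ of full support within distance $\delta$ of $\nu$, and choose $K_0$ as in Lemma 5.

For large $K$, there is a set of $K'\ge(1-C\delta)K$ coordinates, with $K'$ a multiple of $K_0$, on which the type of $\mathbf s$ is the first marginal of $\nu'$. Restrict $\mathbf u$ to joint type $\nu'$ there, and fix it elsewhere. The resulting joint types lie within $C\delta$ of $\nu$.

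Compared with the system of Lemma 5, the logarithm of the prior weight and the number of observations change by $O(\delta N)$. The residual covariance changes by $O(\delta)$. Apply (A2) and Lemma 5, then let $K_0\to\infty$ and $\delta\downarrow0$. It follows that the types in any fixed neighborhood of $\nu$ contribute an exponent of at least $P(\nu)$.

By Lemma 4 and (A3), this exponent is at most $R\Lambda_\nu(\zeta)+\Theta_\nu(\zeta)$ in the limit of shrinking neighborhoods. With Lemma 1, the two bounds agree, and
$$P(\nu)=\min_\zeta\,[R\Lambda_\nu(\zeta)+\Theta_\nu(\zeta)].\tag{A6}$$
Compactness, (A3) and dominated convergence in $\mathbf s$ give (13). They also show that the types at any fixed positive distance from the maximizers have a strictly smaller exponent. Their posterior probability thus tends to zero. ∎

## Appendix B: Characterization of the Order Parameter

We use the following properties of the binary Parisi equation [19], [20], [21]. The solution is smooth in $y$ with bounded derivatives. Its first derivative increases from $-1$ to $1$, and $0<\partial_y^2\varphi\le1$. If $\operatorname{supp}\zeta\subseteq[0,T]$, then
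$$\varphi_\zeta(0,y)=\max_b\,\mathbb E\Big[\log\cosh\Big(y+\int_0^T\zeta b\,\mathrm dh+B_T\Big)-\frac12\int_0^T\zeta b^2\,\mathrm dh\Big]-\frac T2 .\tag{B1}$$
The maximum runs over progressively measurable $|b|\le1$. It is attained by the process $M$ of (15), started from $Y_0=y$. Along that process,
$$\mathrm dM_h=\partial_y^2\varphi\,\mathrm dB_h,\qquad\mathrm d(\partial_y^2\varphi)=-\zeta\,(\partial_y^2\varphi)^2\,\mathrm dh+\partial_y^3\varphi\,\mathrm dB_h .\tag{B2}$$
The one-sided derivative of $\varphi_\zeta(0,y)$ in the direction $\zeta_1-\zeta$ is $\frac12\int[\zeta_1(h)-\zeta(h)]\,\mathbb EM_h^2\,\mathrm dh$.

Thus $\gamma'=\mathbb E(\partial_y^2\varphi)^2>0$. Let $\iota(x)=\sup_y[xy-\log\cosh y]$, which lies in $[0,\log2]$ for $|x|\le1$. Beyond the support of $\zeta$ we have $M=\tanh Y$, and Itô's formula gives
$$\frac{\mathrm d}{\mathrm dh}\mathbb E\,\iota(M_h)=\frac{1-\gamma(h)}2 .\tag{B3}$$
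Hence $\gamma(h)\to1$, and $\Gamma_\mu(1)$ is finite. Below, $a=m^2$, and we omit the subscript $\mu$.

### A. Necessity

Let $\mu$ be a minimizer. Then $\zeta=\zeta_\mu$ attains the minimum in (A6). Move $\zeta$ toward $\delta_h$, keeping $E_\mu$ as a trial value in (14), and bound $\Theta$ by Lemma 1 with $a'=a$. The derivative of this upper bound must be nonnegative. This says that
$$\Xi(h):=\chi(h)-\int_0^h\gamma\ \ge\ \int\Xi\,\mathrm d\zeta\qquad\text{for all }h\ge0 .$$
So $\Xi$ is minimal on $\operatorname{supp}\zeta$.

We pass from $\Xi$ to $\Gamma$ by the usual duality for differences of convex functions. Put $k(h,t)=ht-\int_a^tL-\int_0^h\gamma$. Then $\Xi(h)=\max_tk(h,t)$ and $\Gamma(t)=\sup_hk(h,t)$. For every $t$,
$$\Gamma(t)\ge k(L(t),t)=\Xi(L(t))\ge\min\Xi .$$
For $t\in\operatorname{supp}\mu$ and $h=L(t)$,
$$\min\Xi=\Xi(h)\ge k(h,\gamma(h))=\Gamma(\gamma(h))\ge\min\Xi .$$
So $\gamma(h)$ maximizes $k(h,\cdot)$, whose only maximizer is $t$. Therefore $\gamma(h)=t$ and $\Gamma(t)=\min\Xi\le\min\Gamma$. This is (17).

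### B. Sufficiency and Uniqueness

Assume (17). Since $\Gamma'(1-)=\infty$ and $\Gamma'(a)=-L(a)\le0$, we have $1\notin\operatorname{supp}\mu$ and $\Gamma'=0$ on $\operatorname{supp}\mu$. Hence $\gamma(L(t))=t$ on the support, and $\zeta(h)=\mu(\gamma(h))$. Put $\ell(t)=\int_t^1\mu(v)\,\mathrm dv$. Then
$$\mathbb E\,\partial_y^2\varphi(h,Y_h)=\ell(\gamma(h)),\tag{B4}$$
because both sides have derivative $-\zeta\gamma'$ and equal $1-\gamma$ for large $h$.

Let $\mu_1$ be any measure on $[a,1]$, and put $\zeta_1=\zeta_{\mu_1}$. We bound $\mathcal P_m(\mu_1)$ from below by using a time change of $M$ as a control. Testing the Parisi functional with a martingale is an idea of Mourrat [22].

*Step 1: the time change.* Let $c=1-\max\operatorname{supp}\mu$, so that $\ell(t)\ge c(1-t)$. Choose $T$ with $\operatorname{supp}\zeta\subseteq[0,T]$ and $\operatorname{supp}\zeta_1\subseteq[0,c^2T]$. For a measure $\tilde\mu$ on $[a,\gamma(T)]$, define $\tilde\ell(t)=\int_t^1\tilde\mu(v)\,\mathrm dv$ and
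$$\tau(h)=\int_0^h\Big(\frac{\ell(\gamma(v))}{\tilde\ell(\gamma(v))}\Big)^2\mathrm dv .$$
Since $\tilde\ell(t)\le1-t$, we have $\tau'\ge c^2$. The image of $\zeta_1$ under $\gamma\circ\tau^{-1}$ is therefore again a measure on $[a,\gamma(T)]$, and it depends weakly continuously on $\tilde\mu$. By Schauder's fixed-point theorem, we may choose $\tilde\mu$ equal to this image.

Then $x(h):=\tilde\mu(\gamma(h))=\zeta_1(\tau(h))$. Taking $\mathsf t\sim\tilde\mu$ and $\mathsf h=\tau(\gamma^{-1}(\mathsf t))$ gives a coupling of $\zeta_1$ and $\tilde\mu$. Lemma 1, applied at $\mu_1$, yields
$$\mathcal P_m(\mu_1)\ge R\Lambda_m(\zeta_1)+\frac R2\mathbb E[\mathsf h\mathsf t]+G(\tilde\mu).\tag{B5}$$

*Step 2: the prior.* Apply (B1) to $\zeta_1$ on $[0,\tau(T)]$. At time $\tau(h)$, take the Brownian motion to be $\int_0^h\sqrt{\tau'}\,\mathrm dB$ and the control to be $M_h$. Use $\log\cosh y\ge M_Ty-\iota(M_T)$, together with $\mathbb EM_T=m$, $\mathbb EM_TM_h=\gamma(h)$ and (B4). The starting point cancels in (14), and we get
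$$\Lambda_m(\zeta_1)\ge\int_0^T\Big[\sqrt{\tau'}\,\ell(\gamma)+\frac{\tau'}2(x\gamma-1)\Big]\mathrm dh-\mathbb E\,\iota(M_T).$$
By Fubini's theorem,
$$\mathbb E[\mathsf h\mathsf t]=\int_0^T\tau'(h)\,\mathbb E\big[\mathsf t\,\mathbf 1\{\mathsf t>\gamma(h)\}\big]\mathrm dh=\int_0^T\tau'\,\big[1-\tilde\ell(\gamma)-x\gamma\big]\mathrm dh .$$
With the definition of $\tau$, these combine to
$$\Lambda_m(\zeta_1)+\frac12\mathbb E[\mathsf h\mathsf t]\ge\frac12\int_0^T\frac{\ell(\gamma)^2}{\tilde\ell(\gamma)}\,\mathrm dh-\mathbb E\,\iota(M_T).$$
For $\zeta_1=\zeta$ and $\tilde\mu=\mu$, we have $\tau(h)=h$, and every step is an equality at the starting point $E_\mu$.

Put $\theta=\ell^2/\tilde\ell-\ell$. This function is Lipschitz and vanishes on $[\gamma(T),1]$. Subtracting the equality case and integrating by parts gives
$$\Lambda_m(\zeta_1)+\frac12\mathbb E[\mathsf h\mathsf t]\ge\Lambda_m(\zeta)+\frac12\int tL\,\mathrm d\mu-\frac12\int_a^1\gamma^{-1}\theta'\,\mathrm dt .\tag{B6}$$

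*Step 3: the observations.* Integration by parts gives
$$D_\mu(t)=\hat\sigma^2+\Phi'(t)\ell(t)+\int_t^1\Phi''\ell ,$$
and likewise for $\tilde\mu$. All coefficients are nonnegative, so the Cauchy–Schwarz inequality yields
$$\frac{D_\mu(t)^2}{D_{\tilde\mu}(t)}\le\hat\sigma^2+\Phi'(t)\frac{\ell(t)^2}{\tilde\ell(t)}+\int_t^1\Phi''\frac{\ell^2}{\tilde\ell}=D_\mu(t)-\int_t^1\Phi'\theta' .\tag{B7}$$
Divide by $D_\mu(t)^2$, insert the result in $G$ with base point $a$, and exchange the integrals. This gives
$$G(\tilde\mu)\ge G(\mu)+\frac R2\int_a^1L\,\theta'\,\mathrm dt .\tag{B8}$$

*Step 4: the sign.* By (B5), (B6) and (B8),
$$\mathcal P_m(\mu_1)-\mathcal P_m(\mu)\ge-\frac R2\int_a^1\Gamma'\theta'\,\mathrm dt .$$
Let $\Gamma_0=\Gamma-\min\Gamma$. At interior zeros of $\Gamma_0$ we have $\Gamma'=0$. Consider a component $(t_1,t_2)$ of $\{\Gamma_0>0\}\cap(a,1)$. By (17) it carries no $\mu$-mass, so $\ell$ is affine there. Since $\tilde\ell$ is positive and concave, $\theta$ is convex there, and
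$$-\int_{t_1}^{t_2}\Gamma'\theta'\,\mathrm dt=\int_{(t_1,t_2)}\Gamma_0\,\mathrm d\theta'+\Gamma_0(t_1)\theta'(t_1+)-\Gamma_0(t_2)\theta'(t_2-).$$
The integral on the right is nonnegative. The last term is zero, because either $\Gamma_0(t_2)=0$, or $t_2=1$ and $\theta$ vanishes nearby. The middle term can be nonzero only if $t_1=a\notin\operatorname{supp}\mu$. In that case $\ell$ is constant near $a$, and $\theta'(a+)\ge0$. Summing over the components shows that $\mu$ is a minimizer.

If $\mu_1$ is also a minimizer, all these inequalities are equalities. Equality in (B5) forces $\tilde\mu=\mu_1$, by Lemma 1. Equality in (B8) forces equality in (B7) for almost every $t$. Since $\hat\sigma^2>0$ and $\Phi'(t)>0$ for $t>0$, this gives $\tilde\ell=\ell$. Hence $\mu_1=\mu$. A minimizer exists and satisfies (17), so part 1 is proved.

### C. Dependence on the Overlap

By uniqueness and compactness, $\mu_m$ is continuous on $(-1,1)$. So is $E_m:=E_{\mu_m}$, because $\varphi_\zeta(0,\cdot)$ is strictly convex and depends continuously on $\zeta$.

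Let $m,m'$ be close to $m_0\in(-1,1)$. Let $\zeta$ be the measure $\zeta_{\mu_m}$ computed at $m$, and let $\mu'$ attain $\Theta_{m'}(\zeta)$. Use $\zeta$ and $E_m$ as trial values in (A6) at $m'$. Passing from $m$ to $m'$ changes $G(\mu')$ by $[\Phi(m')-\Phi(m)]/D_{\mu'}(0)$. Lemma 1 at $m$ applies to $\mu'$ with $a'=\min\{m^2,m'^2\}$, since $\xi(m^2)\ge\sigma^2$. Hence
$$P(m')-P(m)\le-RE_m(m'-m)+\frac{\Phi(m')-\Phi(m)}{D_{\mu'}(0)} .$$
As $m,m'\to m_0$, the uniqueness in Lemma 1 gives $\mu'\to\mu_{m_0}$. Exchanging the roles of $m$ and $m'$ proves
$$P'(m)=\frac{\Phi'(m)}{D_{\mu_m}(0)}-RE_m .$$
The measures $\zeta_{\mu_m}$ stay in a compact set, and $|\partial_y\varphi|<1$. So $E_m\to\pm\infty$ as $m\to\pm1$. Since $P$ is continuous on $[-1,1]$, its maximizers are interior and satisfy (18).

Finally, $\Lambda_m$ and $a$ are even in $m$, and $\Phi(-m)\le\Phi(m)$ for $m\ge0$. Thus $\Theta_{-m}\le\Theta_m$, and (A6) gives $P(-m)\le P(m)$. ∎
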